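\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{\bf Constrained Flatness-Based Path Following From Every Recoverable State, for Almost Every Initial Virtual Coordinate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flatness-based geometric control (FGC) steers an agent onto a path by feeding a guiding vector field and its derivatives to a model inverse. Its known guarantee is conditional: the closed-loop solution is assumed to exist for all time and to avoid the singularities of the inverse. This letter removes that hypothesis by redesigning the law away from the path. We treat smooth systems in normal form with input-to-state stable internal dynamics, an arbitrary open set of admissible states, and an open convex set of admissible inputs. The path is smooth, and its nominal traversal has bounded speed and is admissible with a margin. We prove that one smooth time-invariant law, using only the single virtual coordinate of FGC, works from \emph{every} state from which some admissible input can approach the nominal traversal. From each such state the agent converges exponentially, within the constraints, for all initial values of the virtual coordinate outside a closed set of Hausdorff dimension zero. In state dimension $N$, a fixed initial value fails on a set of such states of dimension at most $N-1$, and almost every list of $N+1$ initial values serves all of them. Among laws that equal FGC near the path, the first bound is sharp and the second is sharp up to one. The result is an existence theorem, and the constant in the exponential estimate depends on the initial condition.
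\end{abstract}

\section{INTRODUCTION}
\noindent Inspection, racing, and aerobatic missions are usually specified by a curve, with no schedule attached. The vehicles that fly them can be inverted only on part of their state space. The flat parameterization of a quadrotor degenerates in free fall, and that of a car at standstill~\cite{fliess,mellinger}. Obstacles and actuator limits restrict the motion further. A path-following guarantee for such a vehicle should therefore say from which states the path is reached without leaving the admissible region.

Guiding vector fields (GVFs) settle the kinematic part of this problem. Yao \emph{et al.}~\cite{yao} turn the path parameter into a virtual coordinate and obtain global convergence, also for closed and self-intersecting paths. Van Gool, de Marina, Jayawardhana, and Ahmed~\cite{source} combine this field with model inversion in a law they call flatness-based geometric control (FGC). Their Propositions~1 and~2 give exponential convergence along any solution that exists for all time and keeps the decoupling matrix invertible. They do not determine which solutions do so. In the example of Section~\ref{sec:speed}, all such solutions start in a bounded set of states, although the path can be reached from every admissible state.

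Recent constrained designs carry similar hypotheses. The saturated GVF controller of~\cite{xiao} assumes a sign condition during saturation, and the linearizing controller of~\cite{tariq} assumes that a quadratic program stays feasible along the solution. Convergence from all states that can reach a target is available if continuity is given up. Examples are patchy feedback~\cite{ancona,priuli} and, for path following by car-like robots, hybrid switching between a motion planner and a local controller~\cite{wang}. For driftless systems, Rifford~\cite{rifford} obtains smooth feedback that converges from almost every state. In general, topology prevents a continuous static or dynamic law from stabilizing globally~\cite{bhat,belabbas}. Injecting noise is one way around this in navigation problems~\cite{noise}.

We show that the unavoidable failures can be confined to exceptional initial values of the virtual coordinate, so that no physical state is lost. The controller is smooth and deterministic, and it has the same dimension as FGC. The construction borrows chains of flow boxes from Ancona and Bressan~\cite{ancona}, state-dependent time scaling from~\cite{sampei}, and the standard transversality argument~\cite{hirsch}. Its use of generic dependence on a clock is in the spirit of Coron~\cite{coron}. The new step is to place the walls of the boxes so that, for all initial states at once, they are met only for exceptional initial values of the virtual coordinate.

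For smooth systems in the normal form of Section~\ref{sec:prelim}, and under the clearance condition of Assumption~\ref{as:clear}, this letter contributes: (i) a law that converges exponentially from every recoverable state, for all initial virtual coordinates outside a set of dimension zero, under open state constraints and open convex input constraints; (ii) bounds on the failure set, with lower bounds that match exactly or up to one; and (iii) a version for the standard GVF of a compact path, which adds one controller state and needs the gradient condition of~\cite{source} only on the path.

Section~\ref{sec:prelim} recalls FGC. Section~\ref{sec:alg} constructs the law and proves the main result, Theorem~\ref{th:main}. Section~\ref{sec:ex} gives analytical examples, and Section~\ref{sec:concl} closes with open questions.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Notation}
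\noindent The position is $\xi\in\R^n$, the state is $x\in\R^N$, and the virtual coordinate is $w\in\R$. Smooth means $C^\infty$. We fix a smooth $\theta:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$.

Hausdorff dimension is written $\dim$. Smooth maps do not increase it, and the dimension of a countable union is the supremum of the dimensions. Nonempty Borel sets in Euclidean spaces satisfy~\cite[Ch.~8]{mattila}
\begin{equation}\label{eq:prod}
\dim(A\times B)\ge\dim A+\dim B .
\end{equation}
A set $\Gamma\subset\R^N\times\R$ is \emph{thin} if it is covered by countably many graphs $w=\varphi(x)$ of smooth functions on open subsets of $\R^N$. For any $\Gamma\subset\R^N\times\R$ and $m\ge1$, let
\[
\Gamma^{[m]}=\{(x,w_1,\dots,w_m):(x,w_i)\in\Gamma\text{ for all }i\}.
\]
If $\Gamma$ is thin, then $\Gamma^{[m]}$ is covered by countably many smooth graphs over $x$, so $\dim\Gamma^{[m]}\le N$.

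\subsection{Differential Flatness-Based Control}
\noindent The agent obeys
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\cD,\quad u\in\cU,
\end{equation}
where $\cD\subset\R^N$ is open, $f$ and $g$ are smooth on $\cD$, and $\cU\subset\R^n$ is open and convex. We assume the normal form $x=(y,\eta)$, $y=(\xi,\dots,\xi^{(\rho-1)})$, with
\begin{equation}\label{eq:nf}
\xi^{(\rho)}=F(x)+G(x)u,\qquad\dot\eta=q(y,\eta),
\end{equation}
and $G$ invertible on $\cD$. Thus $\cD$ excludes the singular states, together with any others that the designer forbids. A trajectory is \emph{admissible} if it stays in $\cD$ and its input is piecewise continuous with values in $\cU$.

If $\eta$ is absent, $\xi$ is a flat output. Otherwise we assume that $q$ is smooth on $\R^N$ and, as in~\cite{source}, that the $\eta$-subsystem is input-to-state stable (ISS) with input $y$. It then has a smooth ISS-Lyapunov function~\cite{sontag}. In particular, there are a smooth $S\ge0$ with compact sublevel sets and a continuous $\sigma\ge0$ such that
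\[
\nabla S(\eta)^\top q(y,\eta)\le\sigma(\|y\|).
\]

\subsection{Guiding Vector Fields and FGC}
\noindent Let $p:\R\to\R^n$ be a smooth parameterization of the path, which may be closed or self-intersecting. With $\phi=\xi-p(w)$ and $k_e>0$, the singularity-free GVF of~\cite{yao} has the physical and virtual components
\[
\chi=p'(w)-k_e\phi,\qquad\omega_0=1+k_e\,p'(w)^\top\phi .
\]
Differentiating $\chi$ formally with $\dot w=\omega_0$ defines smooth functions $\chi^{(i)}(y,w)$ for $i<\rho$. Put $e_i=\chi^{(i-1)}-\xi^{(i)}$ and $e=(e_1,\dots,e_{\rho-1})$. We regard $e$ as a fixed function of $(y,w)$, whichever law is applied. The FGC law of~\cite{source} is
\begin{equation}\label{eq:fgc}
u=u_0:=G^{-1}\Big(\chi^{(\rho-1)}-F+\sum_{i=1}^{\rho-1}K_ie_i\Big),\qquad\dot w=\omega_0 .
\end{equation}
Substitution gives
\[
\dot e=A_ee,\qquad\dot\phi=-k_e(I+p'p'^\top)\phi-e_1,
\]
where the gains $K_i$ are chosen to make the block companion matrix $A_e$ Hurwitz. For $\rho=1$, all terms involving $e$ are omitted.

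Fix any $\lambda\in(0,k_e)$ such that $A_e+\lambda I$ is Hurwitz. Let $P\succ0$ solve
\begin{equation}\label{eq:lyap}
(A_e+\lambda I)^\top P+P(A_e+\lambda I)=-\frac{I}{2(k_e-\lambda)} .
\end{equation}
Since $2\|\phi\|\|e_1\|\le2(k_e-\lambda)\|\phi\|^2+\|e_1\|^2/(2(k_e-\lambda))$, FGC yields
\begin{equation}\label{eq:Q}
\dot Q\le-2\lambda Q,\qquad Q(y,w):=\|\phi\|^2+e^\top Pe,
\end{equation}
for as long as $x$ remains in $\cD$. This is the cascade estimate of~\cite{source}.

The sum $e_i+\xi^{(i)}$ depends only on $\xi,\dots,\xi^{(i-1)}$ and $w$. Hence $(y,w)\mapsto(\phi,e,w)$ is a diffeomorphism of $\R^{n\rho+1}$. The zeros of $Q$ are the points of the \emph{nominal traversal} $\xi=p(w)$, $\dot w=1$.

\section{PROPOSED ALGORITHM: FGC ON THE WHOLE RECOVERABLE SET}\label{sec:alg}
\noindent We replace the hypothesis on solutions in~\cite{source} by a condition on the data near the path.

\begin{assumption}[Clearance]\label{as:clear}
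The derivative $p'$ is bounded. There is $\varepsilon>0$ such that every $(x,w)\in\R^N\times\R$ with $Q(y,w)\le\varepsilon$ satisfies $x\in\cD$ and $u_0(x,w)\in\cU$.
\end{assumption}

If $p$ is periodic and $\eta$ is absent, then by compactness this says only that the nominal traversal is admissible. We decrease $\varepsilon$ so that $1/2\le\omega_0\le3/2$ on $\{Q\le\varepsilon\}$.

\begin{definition}[Recoverable state]
A state $x_0\in\cD$ is \emph{recoverable} if there are an admissible trajectory on $[0,\infty)$ from $x_0$ and a function $w(t)$ along which $(\phi,e)\to0$. The set of these states is $\cR$.
\end{definition}

No controller, continuous or not, can accomplish the task from outside $\cR$. When $\cU=\R^n$, as in~\cite{source}, $\cR$ contains every state to which \cite[Prop.~2]{source} applies.

We first fix a tube on which FGC will be retained. Choose a smooth $h:\R\to\R$ with $h'(w)\ge2\sigma(\|y\|)+4\lambda$ whenever $Q(y,w)\le\varepsilon$. This is possible because such $y$ are bounded when $w$ is. Set
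\[
W(x,w)=\frac{4Q}{\varepsilon}+(1+S(\eta))\exp(-h(w)),\qquad\cT_r=\{W\le r\}.
\]
The second term is omitted if $\eta$ is absent, and then $\cT_1=\{Q\le\varepsilon/4\}$. Each set $\cT_r\cap\{|w|\le a\}$ is compact. Write $W_c=W(\cdot,c)$, and let $\cR_c$ be the set of states from which an admissible trajectory reaches $\{W_c<2\}$.

\begin{lemma}[Invariant Tube]\label{lem:tube}
FGC solutions starting in $\{Q\le\varepsilon\}$ exist for all $t\ge0$, are admissible, and satisfy $\dot W\le-2\lambda W$. The sets $\cR_c$ are open, increase with $c$, and have union $\cR$. Moreover, $\cT_4\subset\cR\times\R$.
\end{lemma}
\begin{proof}
By~\eqref{eq:Q}, the solution stays in $\{Q\le\varepsilon\}$. There the derivative of the second term of $W$ is at most
\[
\big(\sigma-(\sigma+2\lambda)(1+S)\big)\exp(-h)\le-2\lambda(1+S)\exp(-h).
\]
Thus $\dot W\le-2\lambda W$. Since $1/2\le\dot w\le3/2$, the solution stays in a compact subset of $\cD\times\R$ on bounded time intervals. It is therefore complete, with $w\to\infty$ and $W\to0$. This proves the last claim too, because $\cT_4\subset\{Q\le\varepsilon\}$.

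Openness of $\cR_c$ follows from continuous dependence on the initial state. Continuing a trajectory by FGC shows that $\cR_c\subset\cR_{c'}\subset\cR$ for $c\le c'$. Conversely, a recoverable state can be steered to $\{Q\le\varepsilon\}$, and from there FGC reaches $\{W<2\}$.
\end{proof}

Outside the tube we design the input and the rate $\dot w>0$ together. Taking $w$ as the independent variable and writing $\mu=1/\dot w$ and $\nu=\mu u$ turns~\eqref{eq:sys} into
\begin{equation}\label{eq:wsys}
\frac{dx}{dw}=X_Y(x,w):=\mu f(x)+g(x)\nu,\qquad Y=(\mu,\nu).
\end{equation}
The pair $Y$ ranges over the convex cone $\mathcal C=\{(s,su):s\ge0,\ u\in\cU\}$. We allow $\mu=0$ during the construction, which freezes the state. FGC corresponds to $Y_*=(1,u_0)/\omega_0$. Fix a smooth $L:\cR\to[0,\infty)$ with compact sublevel sets.

\begin{definition}[Candidate]
A \emph{candidate} is a smooth map $Y:\cR\times\R\to\mathcal C$ such that $Y=Y_*$ on $\cT_1$ and $\nabla L^\top X_Y$ is bounded on $\cR\times[-a,a]$ for every $a$. It is \emph{regular} if $\mu>0$ everywhere and the set $\{X_Y=0,\ W>1\}$ is thin.
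\end{definition}

The bound on $\nabla L^\top X_Y$ keeps the trajectories of~\eqref{eq:wsys} in $\cR$ for all $w\in\R$. The flow $\Phi_Y^{w',w}$ from $w$ to $w'$ is thus a diffeomorphism of $\cR$. By Lemma~\ref{lem:tube}, a trajectory that meets $\cT_1$ follows FGC and has $W<1$ afterwards. A regular candidate defines the smooth law
\begin{equation}\label{eq:law}
u=\frac{\nu(x,w)}{\mu(x,w)}\in\cU,\qquad\dot w=\frac1{\mu(x,w)}>0 .
\end{equation}
Its solutions are the trajectories of~\eqref{eq:wsys}, with time $t=\int\mu\,dw$.

Convex combinations of candidates, with smooth weights depending on $w$, are candidates. So are
\[
Y^-=\theta(2W-2)\,Y_*,\qquad Y^+=\theta(W-3)\,Y_*,
\]
extended by zero outside $\cT_4$. The algorithm starts from a regular candidate and modifies it infinitely often, at ever larger values of $w$. Each modification drives a compact set of initial conditions into the tube, apart from a small neighborhood of a thin set.

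\subsection{Stability and Convergence Analysis}
\noindent The analysis has three steps. We show that candidates can be made regular, then construct one modification, and finally pass to the limit.

\begin{lemma}[Generic Zero Sets]\label{lem:gen}
Let $b_0,\dots,b_d$ be smooth functions on an open set $O\subset\R^N\times\R$. Suppose that the matrix $(\partial_w^ib_l)$, $0\le i\le N+1$, $1\le l\le d$, has rank $N+2$ everywhere. Then, for almost every $\alpha\in\R^d$, the zero set of $b^\alpha=b_0+\sum_{l\ge1}\alpha_lb_l$ is thin.
\end{lemma}
\begin{proof}
The $N+2$ equations $\partial_w^ib^\alpha=0$, $0\le i\le N+1$, define a submanifold of $O\times\R^d$ of dimension $d-1$. Its projection to $\R^d$ has measure zero. For $\alpha$ outside this projection, every zero of $b^\alpha$ lies in one of the sets
\[
\{\partial_w^{i-1}b^\alpha=0,\ \partial_w^ib^\alpha\ne0\},\qquad1\le i\le N+1 .
\]
Each of them is thin by the implicit function theorem.
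\end{proof}

\begin{lemma}[Regularization]\label{lem:reg}
Let $Y$ be a candidate and $a\in[-\infty,\infty)$. If $a$ is finite, suppose that $Y$ agrees with a regular candidate on $\{w\le a\}$. Then $Y$ is a locally uniform limit of regular candidates that equal $Y$ on $\{w\le a\}$.
\end{lemma}
\begin{proof}
Choose a bounded smooth $b\ge0$ on $\cR\times\R$ that is positive exactly on $O=\{w>a,\ W>1\}$. After dividing $b$ by $1+|\nabla L^\top f|^2+\|g^\top\nabla L\|^2$, we may assume that $b\,\nabla L^\top f$ and $b\,\nabla L^\top g$ are bounded. Fix $\bar u\in\cU$ and a unit vector $v\in\R^n$. For $\delta>0$, put
\[
\hat Y=Y+\delta b\,\big(1,\ \bar u+\tau(w)v\big).
\]
Here $\tau$ is a trigonometric polynomial of degree at most $N+1$, with coefficients in a fixed ball so small that $\bar u+\tau v\in\cU$. Then $\hat Y$ is a candidate whose first component is positive.

On $O$ we have
\[
(gv)^\top X_{\hat Y}=b_0+\delta b\,\|gv\|^2\,\tau(w),
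\]
where $b_0$ does not depend on $\tau$. The factor in front of $\tau$ is positive, since $G$ is invertible. The derivatives of $\tau$ of orders $0,\dots,N+1$ at a point can be assigned freely, and multiplication by a positive function acts invertibly on these derivatives. By Lemma~\ref{lem:gen}, for each $\delta$ we can choose $\tau$ so that the zeros of $X_{\hat Y}$ in $O$ form a thin set. Then $\hat Y$ is regular, and $\hat Y\to Y$ as $\delta\to0$.
\end{proof}

A modification acts during a short interval of $w$ near a value $c$. A \emph{push} is a vector field $\beta(x)(f(x)+g(x)u)$, where $u\in\cU$ is constant and $\beta\ge0$ is smooth with compact support in $\cR\cap\{W_c>1\}$. A \emph{sweep} is a finite composition of time-one maps of pushes.

\begin{lemma}[Sweeping]\label{lem:sweep}
Let $\cK\subset\cR_c$ be compact. Let $\gamma:O\to\cR$ be smooth on an open set $O\subset\R^N\times\R$, with $\partial_w\gamma\ne0$ everywhere. Then there is a compact $H\subset\cR$ such that $\gamma^{-1}(H)$ is thin and every compact subset of $\cK\setminus H$ is mapped into $\{W_c<3\}$ by some sweep.
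\end{lemma}
\begin{proof}
\emph{Step 1: one box.} Let $Z=f+gu$ with $u\in\cU$ constant. Consider a chart in $\cR\cap\{W_c>1\}$, with coordinates $(s,z)\in\R\times\R^{N-1}$ in which $Z=\partial_s$, that contains the arc $[0,T]\times\{0\}$. For small $r>0$ and $0<\kappa<r^2/(4T+8r)$, define
\begin{align*}
B&=\{-2r\le s\le T+r,\ \|z\|\le r\},&V&=\|z\|^2-\kappa(s+r),\\
B^{\rm in}&=\{x\in\operatorname{int}B:V<-\kappa r/2\},&B^{\rm out}&=B\cap\{s\ge T\}.
\end{align*}
The set $B^{\rm in}$ is an open neighborhood of the first point of the arc, and $B^{\rm out}$ shrinks to its last point as $r\to0$. Choose a smooth $\beta\ge0$, supported in $\operatorname{int}B$, that equals $T+2r$ on $\{-3r/2\le s\le T,\ \|z\|\le r/2\}$. Let $\Psi$ be the time-one map of $\beta Z$.

On $B$ we have $\partial_sV=-\kappa$, and $V>0$ wherever $s\le-3r/2$ or $\|z\|\ge r/2$. Let $\pi$ be a polynomial in $x$ of degree at most $N+1$ with sufficiently small coefficients, and put $\tilde V=V+\pi$. Then $\partial_s\tilde V<0$ on $B$, and
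\[
B^{\rm in}\subset\Pi:=\{x\in B:\tilde V\le0\}\subset\{s>-3r/2,\ \|z\|<r/2\}.
\]
Hence $\Pi$ is forward invariant under $\beta Z$. Its points move at speed $T+2r$ while $s\le T$, so $\Psi(\Pi)\subset B^{\rm out}$. Note that $\Psi$ does not depend on $\pi$.

\emph{Step 2: chains of boxes.} Each $x\in\cK$ with $W_c(x)\ge3$ can be steered admissibly into $\{W_c<2\}$. Since this set and $\cD$ are open, the input can be taken piecewise constant. Stop the trajectory when it first reaches $W_c=2$. Up to that time it lies in $\cR_c\cap\{W_c\ge2\}$. Delete the intervals on which it is at rest, and use the rectification theorem to split the remainder into finitely many arcs as in Step~1.

Choose the boxes from the last arc to the first, so that the last $B^{\rm out}$ lies in $\{W_c<3\}$ and every other $B^{\rm out}$ lies in the next $B^{\rm in}$. The first sets $B^{\rm in}$ of finitely many such chains cover $\cK\cap\{W_c\ge3\}$. Number their boxes $1,\dots,J$, chain after chain and in the order of travel. With
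\[
\Omega_j=\{W_c<3\}\cup\bigcup_{i\ge j}B_i^{\rm in},
\]
we obtain
\begin{equation}\label{eq:chain}
\cK\subset\Omega_1,\qquad B_j^{\rm out}\subset\Omega_{j+1},\qquad\Omega_{J+1}=\{W_c<3\}.
\end{equation}

\emph{Step 3: generic walls.} Let $\mathcal G_j$ be the finite set of diffeomorphisms $\Theta_{j-1}\circ\dots\circ\Theta_1$ with $\Theta_i\in\{\mathrm{id},\Psi_i\}$, and let $\mathcal G_1=\{\mathrm{id}\}$. For $\Theta\in\mathcal G_j$ we have $\partial_w(\Theta\circ\gamma)\ne0$. At any point of $O$ there is therefore an affine function $\ell$ such that $\ell\circ\Theta\circ\gamma$ has a simple zero in $w$. Its powers $0,\dots,N+1$ vanish there to exactly those orders. Thus the monomials of degree at most $N+1$, composed with $\Theta\circ\gamma$, satisfy the rank condition of Lemma~\ref{lem:gen}.

Apply that lemma on the preimage of the $j$th chart. It gives a small $\pi_j$ for which the zero set of $\tilde V_j\circ\Theta\circ\gamma$ is thin for every $\Theta\in\mathcal G_j$. Put
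\[
H_j=\{x\in B_j:\tilde V_j=0\},\qquad H=\bigcup_{j=1}^J\ \bigcup_{\Theta\in\mathcal G_j}\Theta^{-1}(H_j).
\]
Then $H$ is compact and $\gamma^{-1}(H)$ is thin.

\emph{Step 4: the sweep.} Let $\Psi_j^\delta$ be the time-one map of the push $\theta(\tilde V_j/\delta)\beta_jZ_j$. Every $x\notin H_j$ has a neighborhood on which, for all small $\delta>0$,
\begin{equation}\label{eq:branch}
\Psi_j^\delta=\Psi_j\quad\text{if }x\in\Pi_j,\qquad\Psi_j^\delta=\mathrm{id}\quad\text{if }x\notin\Pi_j .
\end{equation}
Indeed, off the support of $\beta_j$ both $\Psi_j$ and $\Psi_j^\delta$ are the identity. On that support, $x$ is interior to $B_j$ and $\tilde V_j(x)\ne0$. If $\tilde V_j(x)<0$, a neighborhood of $x$ lies in the invariant set $\Pi_j$, where the cutoff equals $1$. If $\tilde V_j(x)>0$, the cutoff vanishes near $x$ for small $\delta$.

Take $x_1\in\cK\setminus H$. Define $x_{j+1}=\Psi_j(x_j)$ if $x_j\in\Pi_j$, and $x_{j+1}=x_j$ otherwise. By the definition of $H$, we have $x_j\notin H_j$ for all $j$. Also $x_j\in\Omega_j$, by induction from~\eqref{eq:chain}: in the first case $x_{j+1}\in B_j^{\rm out}$, and in the second $x_j\notin B_j^{\rm in}$. Hence $W_c(x_{J+1})<3$.

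By~\eqref{eq:branch}, for all small $\delta$ the sweep $\Psi_J^\delta\circ\dots\circ\Psi_1^\delta$ agrees on a fixed neighborhood of $x_1$ with one diffeomorphism, which sends $x_1$ to $x_{J+1}$. It therefore maps a fixed neighborhood of $x_1$ into $\{W_c<3\}$. By compactness, one $\delta$ serves any given compact subset of $\cK\setminus H$.
\end{proof}

\begin{lemma}[One Modification]\label{lem:step}
Let $Y$ be regular, let $a\in\R$, and let $C$ be a compact subset of $O=\{w<a,\ X_Y\ne0\}$. There is a compact thin set $\Gamma\subset C$ with the following property. For every open $\cN\supset\Gamma$, there are $\hat a\ge a+1$ and a regular $\hat Y$, equal to $Y$ on $\{w\le a\}$, whose trajectories from $C\setminus\cN$ all satisfy $W<1$ at $w=\hat a$.
\end{lemma}
\begin{proof}
Let $Y'=\theta(w-a)Y+(1-\theta(w-a))Y^-$. The states reached from $C$ at $w=a+1$ under $Y'$ form a compact subset of $\cR$. By Lemma~\ref{lem:tube}, they lie in $\cR_c$ for some $c\ge a+1$. On $O$, define $\gamma(x,w)=\Phi_{Y'}^{c,w}(x)$. Since $\gamma$ is constant along trajectories,
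\[
\partial_w\gamma=-(D_x\gamma)\,X_Y\ne0 .
\]

We claim that $\cK:=\gamma(C)\subset\cR_c$. For $w\in[a+1,c]$, the state moves only inside $\cT_{3/2}$. A trajectory that avoids $\cT_{3/2}$ on this interval is constant there, and so ends in $\cR_c$. Otherwise, let $w'\le c$ be the last value at which it lies in $\cT_{3/2}$. Then $x(c)=x(w')\in\cR_{w'}\subset\cR_c$.

Take $H$ from Lemma~\ref{lem:sweep}, and set $\Gamma=C\cap\gamma^{-1}(H)$. Given $\cN$, the set $\gamma(C\setminus\cN)$ is a compact subset of $\cK\setminus H$. Some sweep maps it into $\{W_c<3\}$. Write its pushes as $\beta_j(f+gu_j)$, $j=1,\dots,J$, adding a zero push if needed so that $J\ge1$. Let $\psi\ge0$ be smooth, with support in $(0,1)$ and integral $1$. With $\zeta=(w-c)/\delta$, put
\[
Y_\delta=\theta(\zeta)Y'+(1-\theta(\zeta))Y^++\frac1\delta\sum_{j=1}^J\psi(\zeta-j+1)\,\beta_j(x)\,(1,u_j).
\]
The supports of the $\beta_j$ are compact in $\{W_c>1\}$, so the sum vanishes on $\cT_1$ for small $\delta$. Then $Y_\delta$ is a candidate. It equals $Y'$ for $w\le c$ and $Y^+$ for $w\ge c+J\delta$.

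For $0\le\zeta\le J$ we have, locally uniformly in $x$,
\[
\frac{dx}{d\zeta}=\sum_{j=1}^J\psi(\zeta-j+1)\,\beta_j\,(f+gu_j)+O(\delta).
\]
Hence the flow from $c$ to $c+J\delta$ tends to the sweep, uniformly on compact sets. For small $\delta$, all trajectories from $C\setminus\cN$ have $W<3$ at $w=c+J\delta$. From then on they follow FGC, with $dW/dw\le-\frac43\lambda W$. They therefore satisfy $W<1$ at a common value $\hat a\ge a+1$.

Since $C\setminus\cN$ is compact, this strict inequality persists under small locally uniform perturbations of $Y_\delta$. Lemma~\ref{lem:reg} now provides $\hat Y$.
\end{proof}

Iterating Lemma~\ref{lem:step} with rapidly shrinking neighborhoods gives the main result.

\begin{theorem}[Convergence From Every Recoverable State]\label{th:main}
Consider the smooth system~\eqref{eq:sys}--\eqref{eq:nf}, with ISS internal dynamics if $\eta$ is present, and a smooth path satisfying Assumption~\ref{as:clear}. There are a smooth law~\eqref{eq:law} on $\cR\times\R$, equal to FGC on $\cT_1$, and a relatively closed set $\cE\subset\cR\times\R$ such that:
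\begin{enumerate}
\item[(a)] For $(x_0,w_0)\in(\cR\times\R)\setminus\cE$, the solution exists for all $t\ge0$, is admissible, and enters $\cT_1$ in finite time. It satisfies
\[
\|\xi(t)-p(w(t))\|+\|e(t)\|\le M\exp(-\lambda t),
\]
where $M$ is uniform on compact subsets of $(\cR\times\R)\setminus\cE$.
\item[(b)] For \emph{every} $x_0\in\cR$, the set $\{w_0:(x_0,w_0)\in\cE\}$ is closed and has Hausdorff dimension zero.
\item[(c)] For every $w_0\in\R$, the set $\cE_{w_0}=\{x_0:(x_0,w_0)\in\cE\}$ has Hausdorff dimension at most $N-1$.
\item[(d)] For almost every $(w_1,\dots,w_{N+1})\in\R^{N+1}$, we have $\cE_{w_1}\cap\dots\cap\cE_{w_{N+1}}=\emptyset$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Construction.} Lemma~\ref{lem:reg}, applied to $Y^-$ with $a=-\infty$, gives a regular $Y_1$. Put $a_1=1$. Given $Y_k$ and $a_k$, apply Lemma~\ref{lem:step} to
\[
C_k=\{L(x)\le k,\ -k\le w\le a_k-1,\ \|X_{Y_k}\|\ge1/k\},
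\]
and call the resulting thin set $\Gamma_k$. For each $m\le k$ we have $\dim\Gamma_k^{[m]}\le N$. Thus $\Gamma_k^{[m]}$ is covered by open balls whose diameters $d_i$ satisfy
\begin{equation}\label{eq:cover}
\sum_id_i^{\,N+1/k}<1/k .
\end{equation}
By compactness, the same balls cover $\cN_k^{[m]}$, for every $m\le k$, if $\cN_k$ is a small enough open neighborhood of $\Gamma_k$. With this neighborhood, Lemma~\ref{lem:step} gives $Y_{k+1}$ and $a_{k+1}$.

We have $a_k\to\infty$ and $Y_{k+1}=Y_k$ on $\{w\le a_k\}$. There is therefore a regular candidate $Y$ that equals $Y_k$ on $\{w\le a_k\}$ for every $k$. We use it in~\eqref{eq:law}.

Let $\cE$ be the set of points whose trajectories never enter $\{W<1\}$. It is relatively closed and disjoint from $\cT_1$. It is a union of whole trajectories, since $\{W<1\}$ is forward invariant. By construction,
\begin{equation}\label{eq:inc}
\cE\cap C_k\subset\cN_k\qquad\text{for all }k .
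\end{equation}

\emph{Convergence.} A trajectory outside $\cE$ enters $\{W<1\}$ at a finite value of $w$, and hence at a finite time. It lies in $\cR$ until then, and afterwards Lemma~\ref{lem:tube} and~\eqref{eq:Q} apply. On a compact set of such initial conditions, the entry times and the values of $Q$ before entry are bounded, by continuous dependence. This proves~(a).

\emph{Dimension.} We show that
\begin{equation}\label{eq:dim}
\dim\cE^{[m]}\le N\qquad\text{for every }m\ge1 .
\end{equation}
The sets $C_l$ increase to $\{X_Y\ne0\}$. By~\eqref{eq:inc}, $(\cE\cap C_l)^{[m]}\subset\cN_k^{[m]}$ for all $k\ge l$. Letting $k\to\infty$ in~\eqref{eq:cover} gives $\dim(\cE\cap C_l)^{[m]}\le N$. Taking the union over $l$ proves~\eqref{eq:dim} for $\cE'=\cE\cap\{X_Y\ne0\}$ in place of $\cE$.

The remainder $\cE\setminus\cE'$ is thin, because $Y$ is regular. Sort the points of $\cE^{[m]}$ by the set of indices $i$ with $(x,w_i)\in\cE'$. Each of the other $w_i$ is given by one of countably many smooth functions of $x$. Thus $\cE^{[m]}$ is covered by countably many smooth images of subsets of $\R^N$ or of $(\cE')^{[m']}$ with $m'\le m$. This proves~\eqref{eq:dim}.

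Let $A$ be the set in~(b), and suppose that it is nonempty. Then $\{x_0\}\times A^m\subset\cE^{[m]}$. By~\eqref{eq:prod}, $m\dim A\le N$ for every $m$, so $\dim A=0$.

For~(c), the diffeomorphism $(x,w)\mapsto(\Phi_Y^{w,w_0}(x),w)$ maps $\cE_{w_0}\times\R$ onto $\cE$. Now apply~\eqref{eq:prod} and~\eqref{eq:dim} with $m=1$.

The lists that violate~(d) form the projection of $\cE^{[N+1]}$ to $\R^{N+1}$. This set has dimension at most $N$, and hence measure zero.
\end{proof}

\begin{remark}[Initialization]
By~(b), drawing $w_0$ from any probability density gives convergence with probability one from each recoverable state. The density need not depend on the state. Almost global convergence in $(x_0,w_0)$ would not give this, since it allows states that fail for all $w_0$.
\end{remark}

\begin{remark}[Scope]
The law is assembled from open-loop steering inputs and is not in closed form. It needs $C^\infty$ data, whereas~\cite{source} needs finitely many derivatives. Outside the tube, $\dot w$ may be large, and the law need not be periodic in $w$ when $p$ is. On $\cE$, $w$ may reach infinity in finite time.
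\end{remark}

\subsection{Sharpness}
\noindent The set $\cR$ is maximal by definition. The classical contractibility obstruction~\cite{bhat}, with a covering argument familiar from motion planning~\cite{farber}, limits how small $\cE$ can be.

\begin{proposition}[Lower Bounds]\label{pr:sharp}
Let Assumption~\ref{as:clear} hold with $\eta$ absent. Consider any locally Lipschitz law on $\cR\times\R$ that equals FGC on $\{Q\le\varepsilon'\}$ for some $\varepsilon'\in(0,\varepsilon]$. Let $\cE_{w_0}$ be the set of $x_0\in\cR$ for which the solution from $(x_0,w_0)$ fails to be complete with $Q\to0$.
\begin{enumerate}
\item[(a)] Every compact subset of $\cR\setminus\cE_{w_0}$ is contractible in $\cR$.
\item[(b)] Let $N\ge2$, and let the system be $\dot\xi=u$, $\cU=\R^N$, on a domain $\cD\subset\R^N$ diffeomorphic to $\mathbb T^{N-1}\times\R$. Then $\dim\cE_{w_0}\ge N-1$ for every $w_0$, and any $N-1$ of the sets $\cE_{w_0}$ have a common point.
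\end{enumerate}
\end{proposition}
\begin{proof}
A solution converges if and only if it enters the open forward invariant set $\{Q<\varepsilon'\}$. Hence $\cR\setminus\cE_{w_0}$ is open, and the solutions from a compact subset of it lie in $\{Q<\varepsilon'\}$ at a common time. In the coordinates $(\phi,e,w)$ this set is convex. Following the flow, contracting in these coordinates, and projecting to $x$ proves~(a).

In~(b), $\cR=\cD$ because $\cD$ is connected. By~(a), each circle $\mathbb T^1\times\{z\}$ with $z\in\mathbb T^{N-2}\times\R$ meets $\cE_{w_0}$. Thus $\cE_{w_0}$ projects smoothly onto a manifold of dimension $N-1$.

Suppose that $N-1$ of the sets $\cE_{w_0}$ have no common point. Their complements cover the torus $\mathbb T^{N-1}\times\{0\}$. Shrink this cover so that each member has its closure in the corresponding complement. By~(a), and since $\cD$ retracts onto the torus, each member is contractible in the torus. But a cover of $\mathbb T^{N-1}$ by open sets contractible in it has at least $N$ members, by the cup-length bound for the Lusternik--Schnirelmann category~\cite{cornea}.
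\end{proof}

Domains as in~(b) exist for every $N\ge2$, as tubular neighborhoods of a torus embedded in $\R^N$ as a hypersurface. So the bound in Theorem~\ref{th:main}(c) is sharp, and $N+1$ in Theorem~\ref{th:main}(d) cannot be replaced by $N-1$.

\subsection{Extension to the Standard GVF}
\noindent Proposition~1 of~\cite{source} treats a path $\phi^{-1}(0)$ given by a map $\phi:\R^n\to\R^{n-1}$. Its field is $\chi=\chi_\parallel-k_e\nabla\phi\,\phi$, where the columns of $\nabla\phi$ are the gradients of the components and $\chi_\parallel$ is their generalized cross product. That result assumes, in addition, that $\nabla\phi$ stays uniformly of full rank along the solution. One scalar controller state makes this unnecessary. Define $e$ and $u_0$ from this field as before, and put $\omega_0=1$.

\begin{proposition}[Gradient Condition on the Path Only]
Let $\phi$ be smooth and proper, with $\nabla\phi$ of full rank on $\phi^{-1}(0)\ne\emptyset$. Suppose that $x\in\cD$ and $u_0(x)\in\cU$ whenever $\|(\phi,e)\|$ is below some positive threshold. Then, for the system~\eqref{eq:sys}--\eqref{eq:nf}, the conclusions of Theorem~\ref{th:main} hold for some $\lambda>0$, with $\phi(\xi)$ in place of $\xi-p(w)$.
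\end{proposition}
\begin{proof}
By properness, the smallest singular value of $\nabla\phi$ is at least some $c_{\min}>0$ wherever $\|\phi\|$ is small. There FGC gives
\[
\frac{d}{dt}\|\phi\|^2=-2k_e\|\nabla\phi\,\phi\|^2-2(\nabla\phi\,\phi)^\top e_1\le-k_ec_{\min}^2\|\phi\|^2+\frac{\|e_1\|^2}{k_e}.
\]
Choose $0<\lambda\le k_ec_{\min}^2/2$ with $A_e+\lambda I$ Hurwitz, and replace the right side of~\eqref{eq:lyap} by $-I/k_e$. For small $\varepsilon$, FGC is then admissible on $\{Q\le\varepsilon\}$ and satisfies~\eqref{eq:Q} near that set. The sublevel sets of $Q$ are compact in $y$, and $\omega_0=1$. Lemmas~\ref{lem:tube}--\ref{lem:step} and the proof of Theorem~\ref{th:main} use no other property of the field.
\end{proof}

\section{EXAMPLES}\label{sec:ex}
\noindent Applying Theorem~\ref{th:main} requires only the set $\cR$, which is a matter of open-loop controllability. We determine it in two common situations and then treat two vehicle models.

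\begin{proposition}[Full Recoverability]\label{pr:full}
Let $\eta$ be absent and $\cU=\R^n$. Let $p$ be periodic, with an admissible nominal traversal. Then $\cR=\cD$ in each of the following cases:
\begin{enumerate}
\item[(a)] The set $\Sigma=\R^N\setminus\cD$ has zero $(N-1)$-dimensional Hausdorff measure.
\item[(b)] $\cD=\{\xi^{(k)}\in\mathcal V\}$ for some $0\le k<\rho$ and some connected open $\mathcal V\subset\R^n$.
\end{enumerate}
\end{proposition}
\begin{proof}
On $\cD$ the system is feedback equivalent to the controllable linear system $\xi^{(\rho)}=v$.

(a) From $x_0\in\cD$, small inputs on a short interval keep the state in $\cD$ and reach a whole ball. Ignoring $\Sigma$, choose a smooth input on $[0,1]$ that steers the center of this ball to the nominal state at $w=0$. The same input steers a smaller ball into $\{Q(\cdot,0)<\varepsilon\}$. The starting points whose trajectories meet $\Sigma$ form a smooth image of $\Sigma\times[0,1]$, which has measure zero in $\R^N$. Some point of the smaller ball therefore avoids $\Sigma$, and $x_0\in\cR$.

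(b) Since $\mathcal V$ is open and connected, we can steer $\xi^{(k)}$ inside $\mathcal V$ until $\xi^{(i)}=p^{(i)}(0)$ for $k\le i<\rho$. Call this instant $t=0$. Let $\pi$ be the Taylor polynomial of $\xi-p$ at $0$ of degree $k-1$, with $\pi=0$ if $k=0$. Continue with
\[
\xi(t)=p(t)+\pi(t)\,\theta(t/T).
\]
By the Leibniz rule, the $k$th derivative of the last term is $O(1/T)$, uniformly in $t\ge0$. The image of $p^{(k)}$ is a compact subset of $\mathcal V$. For large $T$ the motion is thus admissible, and it is nominal for $t\ge T$.
\end{proof}

\subsection{Circular Path With a Speed Singularity}\label{sec:speed}
\noindent Consider the planar system
\[
\ddot\xi=(4-\|\dot\xi\|^2)\,u,\qquad\cD=\{\|\dot\xi\|<2\},\qquad\cU=\R^2,
\]
with $p(w)=(\cos w,\sin w)$. Here $e_1=p'-k_e\phi-\dot\xi$. Hence $\sqrt Q\le c_0(1+\|\xi\|)$ on $\cD\times\R$ for some constant $c_0$. If an FGC solution stays in $\cD$ for all time, then~\eqref{eq:Q} gives
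\[
\|\xi(0)\|-1-2t\le\|\phi(t)\|\le c_0(1+\|\xi(0)\|)\exp(-\lambda t).
\]
Choose $t_*\ge0$ with $c_0\exp(-\lambda t_*)\le1/2$. It follows that $\|\xi(0)\|\le3+4t_*$.

For fixed gains, \cite[Prop.~2]{source} thus covers only a bounded set of states, however $w_0$ is chosen. By Proposition~\ref{pr:full}(b), Theorem~\ref{th:main} covers all of $\cD$. The same inequality shows that, for any law, the constant $M$ must grow faster than linearly in the initial error.

\subsection{Quadrotor With Thrust Limits}
\noindent After dynamic extension of the thrust, the translational motion of a quadrotor is modeled by $\xi^{(4)}=v$ with $\xi\in\R^3$, so $N=12$. The inversion needs a nonzero mass-normalized thrust $\ddot\xi+a_g$, where $-a_g$ is the gravitational acceleration~\cite{mellinger}. Take $\cU=\R^3$ and
\[
\cD=\{\tau_{\min}<\|\ddot\xi+a_g\|<\tau_{\max}\},\qquad0\le\tau_{\min}<\tau_{\max}\le\infty .
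\]
For any smooth closed path whose nominal thrust lies in this band, Proposition~\ref{pr:full}(b) gives $\cR=\cD$. The law of Theorem~\ref{th:main} therefore reaches the path from every state in $\cD$, inverted flight included, for all $w_0$ outside a set of dimension zero. Almost every list of $13$ values of $w_0$ contains a successful one for each state. Since $\cD$ contains a $2$-sphere that is not contractible in $\cD$, Proposition~\ref{pr:sharp}(a) shows that one value never suffices.

\section{CONCLUSION}\label{sec:concl}
\noindent For smooth systems in normal form, and paths whose nominal traversal has clearance, FGC extends from an invariant tube to a smooth law on the entire recoverable set. With the same single virtual coordinate, the extended law respects open state constraints and open convex input constraints. It converges exponentially from every recoverable state, except for a zero-dimensional set of initial virtual coordinates. We have not settled whether this set can be made discrete, whether $N$ initial values always suffice, or whether the law can be made periodic in $w$ for closed paths.

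\end{document}
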